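# On the Complexity of Depth-First Exclusion Algorithms for Optimization

Claude

*Autonomous unpublished manuscript*

Exclusion algorithms for global minimization need very little memory if they are run depth-first. We determine what this choice costs. Let a uniformly distributed linear term be added to a $C^2$ function on a box in $\mathbb R^n$, $n\ge2$, and suppose that the minimum is attained in the interior with positive probability. With cyclic bisection, lower halves first, midpoint updates, and second-order lower bounds, the mean number of intervals generated on $L$ levels has the exact order $2^L$ for $n=2$, $L2^L$ for $n=3$, and $2^{(n-1)L/2}$ for $n\ge4$. Exact lower bounds do not change these orders. Evaluating the function also at one suitable corner of each interval reduces the order to $L^{n+1}$.

## 1. INTRODUCTION

An exclusion algorithm for minimizing a function $f$ bisects an initial box repeatedly. It records the lowest value $M$ of $f$ found so far and discards each box on which a lower bound of $f$ exceeds $M$. Since $M$ depends on the boxes already seen, the work depends on the order in which they are processed.

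We use the notation of Allgower, Erdmann, and Georg [1]. An *interval* $\sigma\subset\mathbb R^n$ is a closed box with midpoint $m_\sigma$ and radius vector $r_\sigma>0$, and $E_f(\sigma)\le\min_\sigma f$ is the lower bound used for $\sigma$. The symbol $\|\cdot\|$ denotes the max norm, and $e_i$ is the $i$th unit vector. A *level* consists of one bisection along each axis. The following is a special case of [1, Theorem 25].

**THEOREM 1.** *Let $f$ be sufficiently smooth, and let its global minimal points be interior points with positive definite Hessians. If the Taylor estimates of [1] of order $q\ge2$ are used and $M$ is updated at midpoints, then the breadth-first algorithm retains a bounded number of intervals per level.*

Thus $L$ levels cost $O(L)$ tests. For the related problem of finding zero points, the order of processing has no effect on the number of tests, and depth-first search is used to save memory. In [1, Remark 5] it is pointed out that the analysis for minimization needs the breadth-first order. We ask what the same algorithm costs when it is run depth-first.

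The analyses of the cluster problem by Du and Kearfott [4], Wechsung, Schaber, and Barton [12], and Kannan and Barton [7] do not answer this question. They count boxes near global minimal points when an optimal or nearly optimal value is known. Depth-first branch and bound has been studied for abstract and random trees [6, 13], and node selection in interval methods has been compared experimentally [8]. To our knowledge, the order of growth for a smooth objective function has not been determined.

In the worst case, depth-first search visits a fixed fraction of all $2^{nL}$ boxes; see Remark 21. We therefore add a random linear term, which may be arbitrarily small, to an arbitrary $f\in C^2$. This follows the smoothed analysis of Spielman and Teng [11]; see [3] for branch and bound on random integer programs. The closest counting result we know is due to Beier, Röglin, Rösner, and Vöcking [2]. Their bound on Pareto optimal points implies that a random linear function has $O(L4^L)$ record values, on average, along any fixed ordering of a grid of width $2^{-L}$. Here the function is nonlinear, and the boxes which nearly contain a record must be counted as well.

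For $n\ge2$ put

$$
\Phi_n(L)=\begin{cases}2^L,& n=2,\\ L\,2^L,& n=3,\\ 2^{(n-1)L/2},& n\ge4.\end{cases}\tag{2}
$$

We prove that the mean cost with second-order lower bounds is $O(\Phi_n(L))$ (Theorem 16). For almost every perturbation which yields an interior minimum, the cost is at least a positive multiple of $\Phi_n(L)$, whatever lower bounds are used (Theorem 19). The reason is that the search enters an interval which narrowly misses the minimal point. It then solves the problem on a facet of that interval to full precision, using midpoints which never lie on the facet.

Section 2 describes the algorithm and the assumptions. Sections 3 and 4 reduce the upper bound to a count of binary strings, and Section 5 contains the main results. Section 6 treats two possible remedies: searching the more promising half first, and evaluating $f$ at a corner.

## 2. DEPTH-FIRST EXCLUSION ALGORITHMS

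Throughout, $n\ge2$. After translating and scaling the variables, the initial interval is $\Lambda=[0,1]^n$.

**ALGORITHM 3 (DEPTH-FIRST EXCLUSION ALGORITHM).**

```
M ← ∞,  Γ_ℓ ← ∅ for ℓ = 0 : L
Search(Λ, 0)

function Search(σ, k)
   if E_f(σ) > M
      return                          (σ is excluded)
   M ← min(M, f(m_σ))                 (σ is accepted)
   if n divides k
      add σ to Γ_{k/n}
   if k < nL
      bisect σ along the axis 1 + (k mod n)
         into its lower half σ⁻ and its upper half σ⁺
      Search(σ⁻, k + 1)
      Search(σ⁺, k + 1)
```

This is [1, Algorithm 4] with the order of processing changed. We measure its cost by

$$N_L(f)=\sum_{\ell=0}^L\#\Gamma_\ell .$$

The number of tests lies between $N_L(f)$ and $2^{n+1}N_L(f)$. The lists $\Gamma_\ell$ serve only for the analysis, and they depend on $L$.

We also consider two variants.

1. The *sorted variant* first searches the half with the smaller value of $f$ at its midpoint, and the lower half in case of a tie.
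2. The *corner variant* uses the update $M\leftarrow\min(M,f(m_\sigma),f(v_\sigma))$. Here $v_\sigma(i)=m_\sigma(i)-r_\sigma(i)$ if $\partial_if(m_\sigma)\ge0$, and $v_\sigma(i)=m_\sigma(i)+r_\sigma(i)$ otherwise.

The corner $v_\sigma$ minimizes the linearization of $f$ over $\sigma$, as in the method of Frank and Wolfe [5].

The intervals obtainable by at most $nL$ cyclic bisections form a tree. Those obtained by $n\ell$ bisections are the *cubes of level $\ell$*; their side is $2^{-\ell}$. We say that $\tau$ *precedes* $\sigma$ if $\tau$ would be tested before $\sigma$ were nothing excluded. In particular, the ancestors of $\sigma$ precede $\sigma$. The *sample points* of $\tau$ are $m_\tau$ and, in the corner variant, $v_\tau$. Let $\mu(\sigma)$ be the least value of $f$ at a sample point of an interval preceding $\sigma$, with $\mu(\Lambda)=\infty$.

**LEMMA 4.** *The following holds for Algorithm 3 and both variants.*

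1. *If $\sigma$ is accepted, then $E_f(\sigma)\le\mu(\sigma)$.*
2. *If $\min_\sigma f\le\mu(\sigma)$, then $\sigma$ is accepted.*

*Proof.* Suppose that $\sigma$ is being tested. Clearly $M\ge\mu(\sigma)$. Each preceding interval either was accepted or lies in an excluded interval, on which $f$ exceeds an earlier value of $M$. Hence $M=\mu(\sigma)$, which gives the first assertion. Under the hypothesis of the second, every interval $\omega\supset\sigma$ of the tree satisfies $E_f(\omega)\le\min_\sigma f\le\mu(\sigma)\le\mu(\omega)$, so none of them is excluded. ∎

We now describe the perturbation. Fix $f\in C^2(\Lambda)$ and an interval $B\subset\mathbb R^n$, and let

$$f_a(x)=f(x)+a\cdot x,\qquad \overline N_L=\frac1{\operatorname{vol}B}\int_BN_L(f_a)\,da .$$

The lower bounds $E_{f_a}(\sigma)$ are assumed to be measurable in $a$. They are of *second order* if there is a $K$ such that

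$$E_{f_a}(\sigma)\ge\min_\sigma f_a-K\|r_\sigma\|^2\qquad\text{for all }\sigma\text{ and all }a\in B.\tag{5}$$

This holds for the exact bound $\min_\sigma f_a$. It also holds for the estimates [1, (20)] with $q\ge2$, when $\sum_i|a_i|x_i$ is added to the dominant function of $f$. Indeed, these estimates are at least $f_a(m_\sigma)-\sum_i|\partial_if_a(m_\sigma)|\,r_\sigma(i)-O(\|r_\sigma\|^2)$, with a remainder independent of $a$.

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $n,f,B,K$, but never on $\ell$ or $L$.

**DEFINITION 6.** A function in $C^2(\Lambda)$ is *generic* if

1. it has a unique global minimal point $\xi$, which is interior,
2. its Hessian at $\xi$ is positive definite,
3. the sequence $2^k\xi \bmod 1$, $k\ge0$, is dense in $[0,1]^n$.

**LEMMA 7.** *For almost every $a$, if $f_a$ has an interior global minimal point, then $f_a$ is generic.*

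*Proof.* The concave function $a\mapsto\min_\Lambda f_a$ is differentiable almost everywhere, and every minimal point of $f_a$ is a supergradient of it at $a$. This gives uniqueness. An interior minimal point satisfies $a=-\nabla f(\xi)$, so Sard's theorem gives the second condition. The points violating the third condition form a null set, since the binary digits of a uniformly distributed point are independent fair bits. The Lipschitz map $-\nabla f$ takes this set to a null set. ∎

## 3. BINARY DIGITS OF ACCEPTED CUBES

Assume (5), fix $1\le\ell\le L$, and choose $G\ge1$ with $\|\nabla f_a\|\le G$ on $\Lambda$ for all $a\in B$.

A cube $\sigma$ of level $\ell$ has a lower corner with coordinates $\sum_{j=1}^\ell d_{ji}2^{-j}$, where $d_{ji}\in\{0,1\}$. We identify $\sigma$ with its string of digits. The *position* $(j,i)$ has level $j$ and axis $i$, and positions are ordered as the bisections are performed. Algorithm 3 meets the cubes in the lexicographic order of their strings. Subtracting one from a binary integer turns its first changed digit from 1 into 0. Hence *the lower neighbor of a cube along any axis precedes that cube.*

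Let $g\in\mathbb R^n$ have nonzero entries, and put $\rho=\|g\|$. The digit $d_{ji}$ is *uphill* if $d_{ji}=1$ and $g_i>0$, or if $d_{ji}=0$ and $g_i<0$. Otherwise it is *downhill*. We write $\delta_{ji}=1$ for an uphill digit and $\delta_{ji}=0$ for a downhill digit, and we set

$$w_{ji}=|g_i|\,2^{-j},\qquad \eta_j=C_0\,(4^{-j}+\rho\,2^{-\ell}).$$

Flipping the digit $d_{ji}$ lowers $g\cdot m_\sigma$ by $w_{ji}$ if it is uphill, and raises it by $w_{ji}$ otherwise.

The constant $C_0\ge1$ is chosen as follows. Suppose that $\sigma$ is accepted for $f_a$ and that $g=\nabla f_a(m_\sigma)$. Let $y$ be the midpoint of a preceding interval, with $\|y-m_\sigma\|\le2^{1-j}$ for some $j\le\ell$. By (5), Lemma 4, and Taylor's formula,

$$f_a(m_\sigma)-n\rho2^{-\ell}-C4^{-\ell}\le E_{f_a}(\sigma)\le f_a(y)\le f_a(m_\sigma)+g\cdot(y-m_\sigma)+C4^{-j}.$$

For sufficiently large $C_0$, independent of $a$, we therefore have

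$$g\cdot(m_\sigma-y)\le\eta_j.\tag{8}$$

**DEFINITION 9.** A string is *$g$-admissible* if the following conditions hold at each position $(j,i)$.

(a) If $g_i>0$ and $\delta_{ji}=1$, then $w_{ji}\le\eta_j$.

(b) If $g_i<0$ and $\delta_{ji}=0$, then $\sum\delta_{j'i'}w_{j'i'}\le w_{ji}+\eta_j$, where the sum is over all later positions.

(c) If $\delta_{ji}=1$ and the axis $p$ has a digit 1 on a level less than $j$, then $w_{ji}\le2w_{jp}+\eta_j$.

(d) If $j<\ell$ and $\delta_{ji}=\delta_{j+1,i}=1$, then $\frac12w_{ji}\le\sum_{p\ne i}w_{jp}+\eta_j$.

**LEMMA 10.** *If Algorithm 3 accepts the cube $\sigma$ for $f_a$, and $g=\nabla f_a(m_\sigma)$ has nonzero entries, then $\sigma$ is $g$-admissible.*

*Proof.* Each condition follows from (8) for a suitable $y$.

For (a), flip $d_{ji}$. For (b), flip $d_{ji}$ and all later uphill digits. In both cases the first change is from 1 to 0, so the new cube precedes $\sigma$. Let $y$ be its midpoint.

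Condition (c) is trivial for $p=i$. Otherwise, flip $d_{ji}$ and translate the cube by $-2^{1-j}e_p$. The result lies in a lower neighbor of the ancestor of $\sigma$ of level $j-1$. This neighbor lies in $\Lambda$ by the assumption on $p$. Thus the new cube precedes $\sigma$, and its midpoint satisfies $g\cdot(m_\sigma-y)\ge w_{ji}-2w_{jp}$.

For (d), let $y$ be the midpoint of the ancestor of level $j-1$. Then $\|m_\sigma-y\|\le2^{-j}$ and $g_i(m_\sigma(i)-y_i)\ge\frac12w_{ji}$. ∎

## 4. COUNTING ADMISSIBLE STRINGS

If $\eta_j$ is omitted, condition (b) is the condition for a greedy expansion, as in the work of Rényi [10] and Parry [9] on noninteger bases. The weights are halved from one level to the next, which suggests a growth factor of 2 per level in every dimension. The next lemma adapts Rényi's counting idea to allow an error.

**LEMMA 11.** *Let $u_1,\dots,u_m>0$ and $\epsilon_1,\dots,\epsilon_m\ge0$. The number of $\delta\in\{0,1\}^m$ such that*

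$$\sum_{k'>k}\delta_{k'}u_{k'}\le u_k+\epsilon_k\qquad\text{whenever }\delta_k=0$$

*is at most $1+\bigl(\sum u_k\bigr)\bigl(\sum u_k^{-1}\bigr)\exp\bigl(\sum\epsilon_k/u_k\bigr)$.*

*Proof.* We build a tree of words with nonnegative budgets. The empty word has the budget $b_0=\sum u_k$. A word of length $k-1$ with budget $b$ is extended by 0, with budget $\min(b,u_k+\epsilon_k)$. If $b\ge u_k$, it is also extended by 1, with budget $b-u_k$. Let $\delta$ satisfy the hypothesis. By induction, its prefix of length $k$ belongs to the tree and has a budget of at least $\sum_{k'>k}\delta_{k'}u_{k'}$.

Let $b_k$ be the total budget of the words of length $k$. At most $b_{k-1}/u_k$ words of length $k-1$ have two extensions. Each of them increases the total budget by at most $\epsilon_k$, and the others do not increase it. Thus $b_k\le b_{k-1}(1+\epsilon_k/u_k)$, and there are at most $1+\sum b_{k-1}/u_k$ words of length $m$. ∎

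For the rest of this section, fix $g$ with nonzero entries and $\|g\|\le G$. All constants are independent of $g$. We renumber the axes so that

$$\rho=|g_1|\ge|g_2|\ge\dots\ge|g_n|>0,$$

while the positions keep their original order. Put $D=4n$. A position $(j,i)$ is *free* if $w_{ji}\le D\eta_j$. If $(j,i)$ is free, then so is $(j,i')$ for every $i'>i$. Let $\nu_i$ be the number of free positions on the axis $i$, and define

$$\theta=(\rho2^{-\ell})^{1/2},\qquad \psi(t)=\frac{\rho}{\max(t,\theta)^2}=\min(2^\ell,\rho/t^2).$$

**LEMMA 12.** *We have $2^{\nu_i}\le C\psi(|g_i|)$. Moreover, $\int_t^\infty\psi\le2\rho/\max(t,\theta)$ for $t\ge0$.*

*Proof.* If $(j,i)$ is free, then $2^j\le C/|g_i|$ or $2^{\ell-j}\le C\rho/|g_i|$. Since $|g_i|\le\rho\le G$, this gives $2^{\nu_i}\le C\rho/g_i^2$. Also $\nu_i\le\ell$. The second assertion follows by integration. ∎

A *$t$-prefix* consists of the digits on the levels $1,\dots,t$ of an admissible string. Let $P_k(t)$ be the number of $t$-prefixes whose digits on the axes $i>k$ are all 0. Let $\phi_{jk}$ be the number of free positions $(j,i)$ with $i\le k$, and put

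$$W_k(s,t)=\prod_{s<j\le t}2^{\max(1,\phi_{jk})}.$$

The next lemma shows that the factor 2 from Lemma 11 and the factor from the free digits need not both be paid on the same level.

**LEMMA 13.** *Let $0\le s\le t\le\ell$, and fix an $s$-prefix. Suppose that it has a digit 1 on the axis $k$, or that $\rho\le D|g_k|$. Then it has at most $CW_k(s,t)$ extensions to a $t$-prefix whose digits on the axes $i>k$ are all 0.*

*Proof.* Let $S=\{i\le k:|g_i|\le D|g_k|\}$. Consider a position $(j,i)$ which is not free, with $j>s$, $i\le k$, and $i\notin S$. Then $\rho>D|g_k|$, so the axis $k$ has an earlier digit 1. If $d_{ji}$ were uphill, (c) would give $w_{ji}\le3w_{ji}/D$, which is false. Hence all these digits are downhill.

The ratio

$$\eta_j/w_{jk}=C_0|g_k|^{-1}(2^{-j}+\rho2^{j-\ell})$$

is the sum of two geometric sequences with quotients $\frac12$ and 2. We use it to divide the levels $s<j\le t$ into three classes.

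On a level with $\eta_j/w_{jk}\ge1$, all positions with $i\in S$ are free. Only free digits can vary, so there are at most $2^{\phi_{jk}}$ choices.

There are at most $C$ levels with $1/D\le\eta_j/w_{jk}<1$. Together they contribute a bounded factor.

The levels with $\eta_j/w_{jk}<1/D$ form a set $I$ of consecutive integers, and $\sum_{j\in I}\eta_j/w_{jk}\le4/D$. Suppose that $I$ is nonempty. No position with $j\in I$ and $i\le k$ is free. By the first paragraph and (a), only the digits with $i\in S$ and $g_i<0$ can vary on these levels. By (b), they satisfy the hypothesis of Lemma 11 with weights $w_{ji}$ and errors $\eta_j$. Summing over these positions, we have

$$\sum w_{ji}\le C|g_k|2^{-\min I},\qquad \sum w_{ji}^{-1}\le C|g_k|^{-1}2^{\max I},\qquad \sum\eta_j/w_{ji}\le C.$$

Thus the levels in $I$ allow at most $C2^{\#I}$ choices. The product of the three bounds is at most $CW_k(s,t)$. ∎

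**LEMMA 14.** *The number $P(g)$ of $g$-admissible strings satisfies*

$$P(g)\le C\,2^\ell\,\bigl(1+\ell^{\,n-2}|g_{n-1}|\bigr)\prod_{i<n}\psi(|g_i|).$$

*Proof.* For $k\ge2$, classify the prefixes counted by $P_k(t)$ by the number $s$ of leading zeros on the axis $k$. There are at most $P_{k-1}(s)$ choices for the first $s$ levels. If $s<t$, there are at most $2^n$ choices on level $s+1$, after which Lemma 13 applies. Hence

$$P_k(t)\le C\sum_{s=0}^tP_{k-1}(s)\,W_k(s,t).\tag{15}$$

We first show that $P_2(t)\le CW_2(0,t)$. If $\rho\le D|g_2|$, this is Lemma 13 with $s=0$. Otherwise, consider the digits of axis 1 on two consecutive levels $j,j+1$. If $(j,1)$ is not free, they cannot both be uphill, since (d) would give $\frac12w_{j1}\le nw_{j1}/D=\frac14w_{j1}$. There are then at most 3 choices, while the two levels contribute at least 4 to $W_2$. If $(j,1)$ is free, there are at most 4 choices, while the two levels contribute at least 8. Therefore

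$$P_1(s)\le(3/4)^{\lfloor s/2\rfloor}W_2(0,s),$$

and (15) gives the claim.

Since $W_{k-1}\le W_k$, induction in (15) now yields $P_k(t)\le C(t+1)^{k-2}W_k(0,t)$ for $k\ge2$. For $n\ge3$ we improve the last step. If $2^{-j}\ge|g_{n-1}|$, then $(j,n-1)$ and $(j,n)$ are free, and level $j$ contributes twice as much to $W_n$ as to $W_{n-1}$. Thus

$$W_{n-1}(0,s)\le(2^{-s}+2|g_{n-1}|)\,W_n(0,s),$$

and (15) gives

$$P(g)=P_n(\ell)\le C\bigl(1+\ell^{\,n-2}|g_{n-1}|\bigr)W_n(0,\ell).$$

For $n=2$ this inequality has already been proved. Finally, $\max(1,\phi_{jn})=1+\phi_{j,n-1}$, so $W_n(0,\ell)=2^\ell\prod_{i<n}2^{\nu_i}$. Lemma 12 completes the proof. ∎

## 5. COMPLEXITY RESULTS

The upper bound needs no assumption on the minimal points.

**THEOREM 16.** *Let $f\in C^2(\Lambda)$, and let the lower bounds be of second order. Then Algorithm 3 satisfies $\overline N_L\le C\,\Phi_n(L)$ for $L\ge1$.*

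*Proof.* For each cube $\sigma$ of level $\ell\ge1$, the map $a\mapsto\nabla f_a(m_\sigma)$ is a translation. By Lemma 10,

$$\int_B\#\Gamma_\ell\,da\le\sum_\sigma\operatorname{vol}\{g:\|g\|\le G,\ \sigma\text{ is $g$-admissible}\}=\int_{\|g\|\le G}P(g)\,dg .$$

We apply Lemma 14 on each of the $2^nn!$ regions determined by the signs of the $g_i$ and the ordering of the $|g_i|$. Note that $\psi(\rho)\le1/\rho$.

For $n=2$, integration over $|g_2|\le\rho$ gives the bound $C2^\ell\int_0^G\rho\,\psi(\rho)\,d\rho\le C2^\ell$.

For $n\ge3$, put $t=|g_{n-1}|$. Integration over $|g_n|$ gives a factor $t$. By Lemma 12, each of the $n-3$ variables $|g_2|,\dots,|g_{n-2}|$ gives a factor of at most $2\rho/\max(t,\theta)$. We obtain the bound

$$C2^\ell\int_0^G\rho^{\,n-3}\int_0^G\frac{t+\ell^{\,n-2}t^2}{\max(t,\theta)^{n-1}}\,dt\,d\rho .$$

For $n=3$, the inner integral is at most $C(\ell+|\log\rho|)$, so the result is at most $C\ell2^\ell$.

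For $n\ge4$, the first term of the inner integral contributes at most $C\theta^{3-n}$. So does the second, because

$$\frac{t^2}{\max(t,\theta)^{n-1}}\le\theta^{7/2-n}\,t^{-1/2}\qquad\text{and}\qquad\ell^{\,n-2}\theta^{1/2}\le C .$$

Since $\rho^{n-3}\theta^{3-n}=(\rho2^\ell)^{(n-3)/2}$, the result is at most $C2^{(n-1)\ell/2}$.

In all cases the mean of $\#\Gamma_\ell$ is at most $C\Phi_n(\ell)$. Summation over $\ell\le L$ proves the theorem. ∎

For the lower bound we fix one generic function, again called $f$, and allow arbitrary lower bounds $E_f$. We first find a half which misses the minimal point, but contains better values than all samples preceding it.

**LEMMA 17.** *Let $f$ be generic. Consider Algorithm 3, or the sorted variant if the Hessian $H$ at the minimal point $\xi$ is not diagonal. There is an interval $\omega$, independent of $L$, which for all large $L$ belongs to the tree and has the following properties. Let $i$ be the axis along which it is bisected, $T=\omega^-$, and $F=\omega^-\cap\omega^+$.*

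1. *The Hessian of $f$ is positive definite on $\omega$.*
2. *The minimal point $\zeta$ of $f$ on $T$ lies in the relative interior of $F$, and $\nabla f(\zeta)=-4\lambda e_i$ with $\lambda>0$.*
3. *The difference $\mu(T)-f(\zeta)$ is bounded below by a positive constant independent of $L$.*

*Proof.* There is a $\kappa>0$ such that

$$\kappa\|x-\xi\|^2\le f(x)-f(\xi)\le C\|x-\xi\|^2\qquad\text{on }\Lambda .$$

Choose an axis $i$ and a vector $z$ with $z_i=0$ and $\|z\|=\frac18$. For the sorted variant, choose them so that $(Hz)_i<0$. Fix a sufficiently small $\varepsilon\in(0,\frac1{40})$.

By the density condition in Definition 6, cyclic bisection produces arbitrarily small intervals $\omega$, to be bisected next along the axis $i$, such that

$$u=(\xi-m_\omega)/s\quad\text{satisfies}\quad\|u-z\|<\varepsilon\ \text{ and }\ u_i>0 .$$

Here $s$ is the $i$th side of $\omega$; every side is $s$ or $s/2$. For small $s$ the first assertion holds. Moreover, $T$ is searched before $\omega^+$. In the sorted variant this follows from

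$$f(m_{\omega^+})-f(m_{\omega^-})=-\tfrac12s^2(Hu)_i+o(s^2)>0 .$$

The midpoint of an interval preceding $T$ is therefore either $m_\omega$ or a point outside the interior of $\omega$. All these points have distance at least $s/10$ from $\xi$. On the other hand, $T$ has distance less than $\varepsilon s$ from $\xi$. Since $\varepsilon$ is small,

$$f(\zeta)\le f(\xi)+C\varepsilon^2s^2<f(\xi)+\kappa s^2/100\le\mu(T).$$

This proves the third assertion. It also shows that $\|\zeta-\xi\|<s/10$, so $\zeta$ is interior to $\omega$. The only critical point in $\omega$ is $\xi\notin T$. The first-order conditions for a minimum on $T$ now give the second assertion. ∎

Let $U$ be the intersection of $T$ with a ball about $\zeta$ so small that

$$\partial_if\le-2\lambda\quad\text{and}\quad\sum_{p\ne i}|\partial_pf|\le\lambda/2\qquad\text{on }U.$$

Choose $\beta>0$, independent of $L$, such that $\mu(T)$ and all values of $f$ on $T\setminus U$ exceed $f(\zeta)+\beta$. Put $h=2^{-L}$.

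**LEMMA 18.** *In the situation of Lemma 17, let $\sigma\subset T$ be a cube of level $L$, and let $x\in\sigma\cap F$ satisfy $f(x)\le f(\zeta)+\beta$. Suppose that $f(x)\le f(x')+\lambda h$ whenever $x'\in F$ lies in a cube of level $L$ which is contained in $T$ and precedes $\sigma$. Then $\sigma\in\Gamma_L$.*

*Proof.* By Lemma 4, it suffices to show that $f(y)\ge f(x)$ for the midpoint $y$ of each interval $\tau$ preceding $\sigma$. By the choice of $\beta$, we have $x\in U$, and we may assume that $\tau\subset T$ and $y\in U$. The projection $y'$ of $y$ onto $F$ lies in $U$, and

$$f(y)\ge f(y')+2\lambda(\zeta_i-y_i).$$

Let $\tau'$ be the smallest interval of the tree containing both $\tau$ and $\sigma$, and let $b$ be its longest side.

Suppose first that $\tau=\tau'$, or that $\tau'$ is bisected along the axis $i$. Since $\sigma$ meets $F$, in both cases $y_i\le m_{\tau'}(i)$, and hence $\zeta_i-y_i\ge b/4$. Also $\|y'-x\|\le b$, so $f(y')\ge f(x)-\lambda b/2$. It follows that $f(y)\ge f(x)$.

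Otherwise, $\tau'$ is bisected along another axis, with $\tau$ in the half searched first and $\sigma$ in the other half. The first half also contains $y'$. Thus $f(y')\ge f(x)-\lambda h$ by hypothesis. Since $\zeta_i-y_i\ge h/2$, again $f(y)\ge f(x)$. ∎

**THEOREM 19.** *Let $f$ be generic. There is a $c>0$ such that, for every choice of lower bounds, Algorithm 3 satisfies $\#\Gamma_L\ge c\,\Phi_n(L)$ for all large $L$.*

*Proof.* We use the notation of the two preceding lemmas. Fix a large integer $j_0$; the constants $C$ below do not depend on it. Let

$$j_0\le j\le L/2-j_0,\qquad \ell=L-j+j_0,\qquad 4^{-j}\le t\le2\cdot4^{-j}.$$

Then $j\le\ell\le L$. Put $Z_t=\{x\in F:f(x)\le f(\zeta)+t\}$, and let $\sigma_t$ be the first cube of level $\ell$ in $T$ which meets $Z_t$.

By strong convexity, $Z_t$ and $\sigma_t$ lie within distance $C2^{-j}$ of $\zeta$. Hence $|\partial_pf|\le C2^{-j}$ on $\sigma_t$ for $p\ne i$. For large $j_0$, the oscillation of $f$ on $\sigma_t\cap F$ is therefore at most

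$$C2^{-j-\ell}=C2^{-j_0}h\le\lambda h .$$

We may also assume that $t+\lambda h\le\beta$. At each point of $F$ in a preceding cube of level $\ell$ in $T$, we have $f>f(\zeta)+t$. Thus Lemma 18 applies to every cube of level $L$ in $\sigma_t$ which meets $F$. This gives $2^{(n-1)(j-j_0)}$ members of $\Gamma_L$.

For large $j_0$, the lower neighbor of $\sigma_t$ along an axis $p\ne i$ lies in $T$. It precedes $\sigma_t$, so it misses $Z_t$. Hence $\sigma_t\cap F$ contains points both in and outside $Z_t$, and

$$|f-f(\zeta)-t|\le\lambda h\qquad\text{on }\sigma_t\cap F .$$

Consequently, distinct integer multiples $t$ of $3\lambda h$ give disjoint families of cubes, whether or not they belong to the same $j$. Since $4^{-j}/h\ge4^{j_0}$, there are at least $4^{-j}/(6\lambda h)$ such multiples for each $j$. Therefore

$$\#\Gamma_L\ge c\sum_{j_0\le j\le L/2-j_0}2^{L+(n-3)j}\ge c\,\Phi_n(L).\qquad∎$$

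The last sum explains the three cases in (2). The coarsest scale dominates for $n=2$ and the finest for $n\ge4$, while for $n=3$ all scales contribute equally.

**COROLLARY 20.** *Let $f\in C^2(\Lambda)$, and let the lower bounds be of second order. Suppose that the set $B_0$ of those $a\in B$ for which $f_a$ has an interior global minimal point has positive measure. Then Algorithm 3 satisfies $\overline N_L=\Theta(\Phi_n(L))$. For almost every $a\in B_0$,*

$$\lim_{L\to\infty}\frac{\log_2N_L(f_a)}{L}=\max\Bigl(1,\frac{n-1}2\Bigr).$$

*Proof.* By Lemma 7 and Theorem 19, $\liminf N_L(f_a)/\Phi_n(L)>0$ almost everywhere on $B_0$. Fatou's lemma and Theorem 16 give the first assertion. By Theorem 16, the series $\sum_LL^{-2}N_L(f_a)/\Phi_n(L)$ has finite mean. Hence $N_L(f_a)=O(L^2\Phi_n(L))$ almost everywhere, and the second assertion follows. ∎

*Remark 21.* The averaging in Theorem 16 cannot simply be omitted. A generic function may be constant on $[0,\frac12]^n$. By Lemma 4, all $2^{n(L-1)}$ cubes of level $L$ in that set are then accepted.

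*Remark 22.* Theorem 19 remains true if $M$ is initialized with any fixed value $M_0>\min_\Lambda f$. One replaces $\mu$ by $\min(\mu,M_0)$ and takes $s$ in Lemma 17 so small that $f(\xi)+\kappa s^2/100<M_0$.

## 6. TWO VARIANTS

One might expect a better choice of the first half to remove the difficulty. For $n\ge4$ and a nondiagonal Hessian, sorting by midpoint values leaves the order unchanged.

**THEOREM 23.** *Consider the sorted variant.*

1. *For $f\in C^2(\Lambda)$ and lower bounds of second order, $\overline N_L\le C\,2^{(n-1)L/2}$.*
2. *If $f$ is generic and its Hessian at the minimal point is not diagonal, then $N_L(f)\ge c\,2^{(n-1)L/2}$ for all large $L$ and every choice of lower bounds.*

*Proof.* Let $\sigma\in\Gamma_\ell$ and $g=\nabla f_a(m_\sigma)$. For almost every $a$, the entries of $g$ are nonzero. Let $d_{ji}$ be uphill, and consider the two halves created at the position $(j,i)$. If the half containing $\sigma$ is searched first, then its midpoint value is at most that of the other half, and Taylor's formula about $m_\sigma$ gives $w_{ji}\le C4^{-j}$. If it is searched second, then flipping $d_{ji}$ gives a preceding cube, and (8) yields $w_{ji}\le\eta_j$.

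For sufficiently large $C_0$, all uphill digits are therefore at free positions. For a given $g$, at most $\prod_i2^{\nu_i}$ strings have this property. Averaging as in Theorem 16 and using Lemma 12, we obtain

$$\int_B\#\Gamma_\ell\,da\le C\int_0^G\rho^{-1}(\rho/\theta)^{n-1}\,d\rho\le C\,2^{(n-1)\ell/2}.$$

Summation proves the first assertion.

For the second, apply Lemmas 17 and 18. Since $f\ge f(\zeta)$ on $F$, for large $L$ every cube of level $L$ in $T$ which meets $\{x\in F:f(x)\le f(\zeta)+\lambda h\}$ is accepted. This set contains an $(n-1)$-dimensional ball of radius $c\sqrt h$, so it meets at least $ch^{-(n-1)/2}$ such cubes. ∎

The last count is the usual volume argument for clusters [4, 12], applied on a facet created by the search.

Changing the sample points is far more effective.

**THEOREM 24.** *Let $f\in C^2(\Lambda)$, and let the lower bounds be of second order. The corner variant satisfies $\overline N_L\le CL^{n+1}$ for $L\ge1$. If $f_a$ has an interior global minimal point for a set of $a\in B$ of positive measure, then $\overline N_L=\Theta(L^{n+1})$.*

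*Proof.* Let $\sigma\in\Gamma_\ell$, let $g=\nabla f_a(m_\sigma)$ have nonzero entries, and let $d_{ji}$ be uphill. Let $\omega$ be the ancestor of $\sigma$ of level $j-1$. By Taylor's formula, $f_a(v_\omega)\le\min_\omega f_a+C4^{-j}$. Flipping $d_{ji}$ translates $\sigma$ within $\omega$, so $\min_\omega f_a\le\min_\sigma f_a-w_{ji}+C4^{-j}$. By (5) and Lemma 4,

$$\min_\sigma f_a-C4^{-\ell}\le f_a(v_\omega)\le\min_\sigma f_a-w_{ji}+C4^{-j}.$$

Hence $2^j\le C/|g_i|$ at every uphill digit. For a given $g$, at most $C\prod_i\min(2^\ell,1/|g_i|)$ strings have this property. The integral of this expression over $\|g\|\le G$ is at most $C\ell^n$. Averaging as in Theorem 16 and summing over $\ell$ proves the upper bound.

For the lower bound, use Lemma 7 to choose $a_0$ in the interior of $B$ such that $f_{a_0}$ is generic, with minimal point $\xi$. There is a $\kappa>0$ such that, for all $z$ sufficiently close to $\xi$ and all $y\in\Lambda$,

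$$f_a(y)\ge f_a(z)+\nabla f_a(z)\cdot(y-z)+\kappa\|y-z\|^2.\tag{25}$$

Indeed, this inequality does not depend on $a$. For $y$ near $\xi$ it follows from the positive definiteness of the Hessian. For the other $y$ it follows by continuity from the case $a=a_0$, $z=\xi$.

Put $\varepsilon=\kappa/(4n)$. Fix a cube $V\ni\xi$ of a level $k_0$ so large that (25) holds for $z\in V$, and that $a\in B$ whenever $\|\nabla f_a(z)\|\le\varepsilon2^{-k_0}$ for some $z\in V$. Choose integers

$$k_0<j_1,\qquad j_p+3\le j_{p+1}\quad(p<n),\qquad j_n\le L/2 .$$

For large $L$ there are at least $cL^n$ choices. Let $z\in V$ be a point such that each $z_i$ is an odd multiple of $2^{-j_i}$ and has the binary digits $0,1$ in the places $j_p+1,j_p+2$ for every $p<i$. There are at least $c\prod_i2^{j_i}$ such points. For each of them, the event

$$-\varepsilon2^{-j_i}\le\partial_if_a(z)\le0,\qquad i=1,\dots,n,\tag{26}$$

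has probability $\varepsilon^n\prod_i2^{-j_i}/\operatorname{vol}B$.

We claim that under (26) the cube $\sigma$ of level $\ell$ with upper corner $z$ is accepted for $L/2\le\ell\le L$. By Lemma 4, it suffices to show that a point $y$ with $f_a(y)<f_a(z)$ is not a sample point of a preceding interval. By (25) and (26),

$$\kappa\|y-z\|^2<\varepsilon\sum_{i:\,y_i>z_i}2^{-j_i}(y_i-z_i).$$

Let $p$ be the smallest index with $y_p>z_p$. Then $\|y-z\|<\frac142^{-j_p}$.

Let $\omega$ be the ancestor of $\sigma$ which is bisected at the position $(j_p,p)$. The bisecting hyperplane is $x_p=z_p$, and $\sigma\subset\omega^-$. The point $z$ exceeds the lower corner of $\omega$ by $2^{-j_p}$ in the coordinates $i\le p$. By the choice of its digits, it does so by at least $\frac142^{-j_p}$ in the others. Hence $y$ strictly exceeds this corner in every coordinate. An interval $\tau$ preceding $\sigma$ is of one of three kinds.

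1. It contains $\omega$. Then the $p$th coordinates of its sample points are multiples of $2^{-j_p}$, and $y_p$ is not.
2. It lies in $\omega^-$. Then $y\notin\tau$, since $y_p>z_p$.
3. It lies in the lower half of an ancestor whose upper half contains $\omega$. Then $y\notin\tau$, since $y$ strictly exceeds the lower corner of $\omega$.

This proves the claim. Distinct choices of $(j_1,\dots,j_n,z)$ give distinct points $z$, and hence distinct cubes. Adding the probabilities of the events (26), we find that the mean of $\#\Gamma_\ell$ is at least $cL^n$ for $L/2\le\ell\le L$. ∎

*Remark 27.* The upper bound in Theorem 24 uses only the samples of ancestors. It therefore holds for every order of processing, including adaptive ones, provided that each interval updates $M$ before its halves are tested.

## 7. SUMMARY

Let $n\ge2$ be fixed, let $f\in C^2(\Lambda)$, and let the lower bounds be of second order. Suppose that $f_a$ attains its minimum in the interior with positive probability. For the sorted variant, suppose that with positive probability this happens at a point with a nondiagonal Hessian; its lower bound in the mean then follows from Theorem 23, Lemma 7, and Fatou's lemma. The mean cost of $L$ levels has the following exact orders.

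| Depth-first algorithm | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Algorithm 3 | $2^L$ | $L\,2^L$ | $2^{(n-1)L/2}$ |
| Sorted variant | $2^{L/2}$ | $2^L$ | $2^{(n-1)L/2}$ |
| Corner variant | $L^3$ | $L^4$ | $L^{n+1}$ |

Tighter lower bounds change none of these entries. The corner variant needs only one additional function value per accepted interval, since the Taylor estimates already use the gradient at the midpoint. These results concern exclusion by function values alone. Algorithms with monotonicity tests, local searches, or restarts are not covered.
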